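# The number of chains needed for safe termination in MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel Markov chain Monte Carlo (MCMC) runs are commonly stopped once an estimated effective sample size (ESS) crosses a threshold. Globally-centered estimators have been proposed to keep this from happening too soon. We determine how many chains such a safeguard needs when the mixing rate is unknown. For reversible Gaussian output with nonnegative spectrum and the $p$-dimensional ESS, the answer is $p+3$, or four chains for a single quantity. With $m\le p+1$ chains and a large target ESS, no stopping rule improves on a coin toss. With $m=p+2$, a rule must be allowed to run until the ESS is a power of its target, and we find the exact power. With $m\ge p+3$, allowing an overshoot by a factor $K$ gives a minimax probability of early termination of order $K^{-p(m-p-2)/2}$. The globally-centered spectral variance estimator attains these rates when its truncation point equals the run length. With the usual truncation points, its worst-case probability of early termination is one.

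## 1 Introduction

A slowly mixing chain can look well mixed for a long time. Running several chains helps because their averages disagree until the slow components have averaged out. However, a user who monitors the chains and stops when they first agree gives them many chances to agree by accident.

For $s=1,\dots,m$, let $\{X_{s,t}\}_{t\ge1}$ be independent copies of a stationary Markov chain. Let $Y_{s,t}=g(X_{s,t})\in\mathbb R^p$ have mean $\mu$ and lag-$k$ autocovariance $\Upsilon(k)$. At run length $n$, let $\bar Y_s$ be the mean of chain $s$, let $\bar{\bar Y}$ be the global mean, and put $V(n)=\operatorname{Var}(\bar Y_s)$. With $|\cdot|$ denoting determinant, the effective sample size of $\bar{\bar Y}$ is

$$
\mathrm{ESS}(n)=m\left(\frac{|\Upsilon(0)|}{|V(n)|}\right)^{1/p}.
$$

This is the multivariate ESS of Vats et al. (2019), with the exact covariance $V(n)$ in place of its large-sample approximation $\Sigma/n$, where $\Sigma=\sum_k\Upsilon(k)$.

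Agarwal and Vats (2020) center every chain at $\bar{\bar Y}$, which gives

$$
\hat\Upsilon_G(k)=\frac1{mn}\sum_{s=1}^m\sum_{t=1}^{n-k}(Y_{s,t}-\bar{\bar Y})(Y_{s,t+k}-\bar{\bar Y})^T,\qquad \hat\Upsilon_G(-k)=\hat\Upsilon_G(k)^T .
$$

With the Bartlett window and truncation point $b_n$, their globally-centered spectral variance (G-SV) estimator is

$$
\hat\Sigma_G=\sum_{|k|<b_n}\left(1-\frac{|k|}{b_n}\right)\hat\Upsilon_G(k).
$$

They give empirical evidence that an ESS based on $\hat\Sigma_G$ protects against early termination. We ask how many chains are needed before this estimator, or any other method, can guarantee that protection at every mixing rate.

The usual theory of sequential stopping fixes the process and lets the required precision grow. In that limit one chain and a strongly consistent variance estimator suffice (Glynn and Whitt, 1992; Flegal and Gong, 2015; Vats et al., 2019). Blanchet et al. (2026) extend such results beyond finite variance and short-range dependence. These guarantees are not uniform, and uniform estimation of $\Sigma$ is ill-posed (Pötscher, 2002). At a run length fixed in advance, independent replications give inference that is robust to dependence within them (Ibragimov and Müller, 2010). Under monitoring, the between-chain statistic of Gelman and Rubin (1992) stops erratically (Flegal et al., 2008; Vats and Knudson, 2021).

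The closest work is that of Dong and Glynn (2019), who stop on the spread of $m$ independent replications and calibrate the rule in the Brownian limit of a fixed process. The condition $m\ge4$, which reflects the transience of a Bessel process, already arises for their univariate rule. In that limit it is a feature of one rule, and rules with consistent variance estimators avoid it.

We show that when the mixing rate is unknown, no rule avoids it. In dimension $p$ the threshold is $p+3$. At and above the threshold, we obtain matching finite-sample upper and lower bounds that hold at all mixing rates. For $p=1$, this gives a mathematical reason for the recommendation to run at least four chains (Vehtari et al., 2021).

### 1.1 Demonstrative example

Let $p=1$, and let $Y_t$ be a sum of $Q$ independent unit-variance AR(1) processes with widely separated relaxation times. Between the $j$th relaxation time and the next, $j$ components have averaged out and $Q-j$ have barely moved. The ESS is then about $mQ/(Q-j)$.

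Fluctuations within a chain say almost nothing about how many components remain. That information lies in the $m-1$ contrasts between the chain means. As the components average out, the contrasts perform a Gaussian random walk in $\mathbb R^{m-1}$ that ends at the origin. The chains agree whenever this walk is near the origin. In one or two dimensions, a long walk tends to come near the origin well before its end. In three dimensions it does not, and three dimensions require four chains.

## 2 Early termination

We work with the following class of output processes, denoted by $\mathcal G$.

**Assumption 1.** The process $\{Y_{s,t}\}_{t\ge1}$ is stationary and Gaussian with arbitrary mean, $\Upsilon(0)$ is positive-definite, and

$$
\Upsilon(k)=\int_{[0,1)}\lambda^{|k|}\,\nu(d\lambda)
$$

for a finite measure $\nu$ with values in the positive semidefinite $p\times p$ matrices.

The integral representation holds for square-integrable functions of any ergodic reversible chain with nonnegative spectrum. The class contains the nondegenerate linear functions of reversible Gaussian VAR(1) chains with eigenvalues in $[0,1)$. No spectral gap is assumed.

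On $\mathcal G$, $\mathrm{ESS}(n)$ increases from $m$ to infinity (Lemma 1). For $W>m$, let $n(W)$ be the first $n$ with $\mathrm{ESS}(n)\ge W$. A *rule* is a possibly randomized stopping time $T\in\{1,2,\dots,\infty\}$ of the $m$ output sequences.

Given a target $W$ and an allowance $W'\ge W$, the rule is *early* if $T<n(W)$ and *late* if $T>n(W')$. For fixed $\beta\in(0,1)$, the minimax probability of early termination is

$$
R(W,W')=\inf_T\left\{\sup_{\mathcal G}\Pr(T<n(W))\ :\ \sup_{\mathcal G}\Pr(T>n(W'))\le\beta\right\}.
$$

A coin toss that stops at once with probability $1-\beta$, and otherwise never stops, shows that $R\le1-\beta$.

Let $T_G(W^*)$ be the first $n$ at which

$$
\widehat{\mathrm{ESS}}_G=mn\left(\frac{|\hat\Upsilon_G(0)|}{|\hat\Sigma_G|}\right)^{1/p}\ge W^*,
$$

where the estimate is zero if $\hat\Sigma_G$ is singular. In the numerator, Agarwal and Vats (2020) use the average locally-centered covariance $\hat\Upsilon(0)$, which is no larger than $\hat\Upsilon_G(0)$. Our first result applies to both versions. All proofs are in the appendix.

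**Theorem 1.** *Let $b_n$ be deterministic with $\liminf b_n/n=0$. For every $m$, every $W>m$, every threshold $W^*$ and either numerator,*

$$
\sup_{\mathcal G}\Pr\big(T_G(W^*)<n(W)\big)=1.
$$

Thus the truncation points that make $\hat\Sigma_G$ consistent give no uniform protection. The next theorem limits what any rule can do. Put $d=\max(m-p,0)$ and

$$
\Lambda(W)=\int_0^{(W/m)^p-1}\frac{x^{d/2-1}}{1+x}\,dx .
$$

**Theorem 2.** *Let $m<W\le W'$, and let $\varphi:\mathbb N\to\mathbb N$ be nondecreasing. Suppose that a rule satisfies $\Pr(T<n(W))\le\alpha$ and $\Pr(T>\varphi(n(W')))\le\beta$ throughout $\mathcal G$. Then*

$$
\alpha\ge(1-\beta)\,\frac{\Lambda(W)}{\Lambda(W')},
$$

*where the ratio is read as $1$ when $d=0$.*

*Remark 1.* The bound does not depend on $\varphi$. Permission to run for $2^{n(W')}$ steps instead of $n(W')$ leaves it unchanged.

*Remark 2.* The proof uses only affine functions of finite-dimensional reversible VAR(1) chains. The bound therefore holds over any larger class, including that of all geometrically ergodic reversible chains.

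## 3 Globally-centered stopping rules

From now on, take $b_n=n$. For a single time series, this choice is due to Kiefer and Vogelsang (2002). The estimator is no longer consistent for $\Sigma$, but the disagreement between chains keeps a fixed weight in it at every run length.

### 3.1 Theoretical results

**Theorem 3.** *Let $b_n=n$.*

*(a) If $m\ge p+1$ and $\beta\in(0,1)$, there is $L=L(m,p,\beta)$ such that, for all $W'>m$,*

$$
\sup_{\mathcal G}\Pr\big(T_G(W'/L)>n(W')\big)\le\beta .
$$

*(b) If $m\ge p+3$, there is $C=C(m,p)$ such that, for all $W>m$ and $W^*>0$,*

$$
\sup_{\mathcal G}\Pr\big(T_G(W^*)<n(W)\big)\le C\left(\frac W{W^*}\right)^{p(m-p-2)/2}.
$$

*(c) If $m=p+2$ and $\log W^*/\log W\to\kappa\in(1,\infty)$ as $W\to\infty$, then*

$$
\limsup_{W\to\infty}\ \sup_{\mathcal G}\Pr\big(T_G(W^*)<n(W)\big)\le\frac1\kappa .
$$

The rule is checked at every iteration and needs no minimum run length. Combining Theorems 2 and 3 gives our main result.

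**Theorem 4.** *Let $m<W\le W'$.*

*(a) If $m\le p$, then $R(W,W')=1-\beta$.*

*(b) If $m=p+1$, then, however large $W'$ is,*

$$
(1-\beta)\,\frac2\pi\arccos\left\{(m/W)^{p/2}\right\}\le R(W,W')\le1-\beta .
$$

*(c) If $m=p+2$, then $R(W,W')\ge(1-\beta)\log(W/m)/\log(W'/m)$. For every $\kappa>1$,*

$$
\lim_{W\to\infty}R(W,W^\kappa)=\frac{1-\beta}\kappa .
$$

*(d) If $m\ge p+3$ and $W\ge2m$, then, for positive constants depending only on $m$, $p$ and $\beta$,*

$$
c\left(\frac W{W'}\right)^{p(m-p-2)/2}\le R(W,W')\le C\left(\frac W{W'}\right)^{p(m-p-2)/2}.
$$

Consequently, for $0<\alpha<1-\beta$, error probabilities $(\alpha,\beta)$ are attainable at all targets with a bounded ratio $W'/W$ if and only if $m\ge p+3$.

*Remark 3.* At a fixed $n$, the between-chain covariance matrix is Wishart. For $m\ge p+1$, it underestimates $|V(n)|^{1/p}$ by a factor $K$ with probability of order $K^{-p(m-p)/2}$. Comparing this with (d), choosing the run length from the output costs exactly two chains.

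*Remark 4.* Theorem 3(b) and (c) also hold with the locally-centered numerator, since it can only delay termination. The proof of (b) also applies to the between-chain estimator of Gelman and Rubin (1992).

*Remark 5.* For $p=1$, control of early termination also controls the estimation error. Lemma 1 and the Gaussian inequalities of Appendix A.1 bound $\sup_{n\ge n(W)}|\bar{\bar Y}-\mu|$. Hence, at any finite stopping time $T$ and for $u>0$,

$$
\Pr\left(|\bar{\bar Y}-\mu|>\left(u+2/\sqrt\pi\right)\sqrt{\Upsilon(0)/W}\right)\le\Pr(T<n(W))+2e^{-u^2/2}.
$$

### 3.2 Fast implementation

Let $S_{s,j}=\sum_{t\le j}(Y_{s,t}-\bar{\bar Y})$. Two indices $t,u\le n$ lie on the same side of the cut after $j$ for exactly $n-|t-u|$ values of $j\in\{1,\dots,n\}$. For $b_n=n$, this gives

$$
\hat\Sigma_G=\frac1{mn^2}\sum_{s=1}^m\sum_{j=1}^n\left[S_{s,j}S_{s,j}^T+(S_{s,n}-S_{s,j})(S_{s,n}-S_{s,j})^T\right].\tag{1}
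$$

Write $P_{s,j}=\sum_{t\le j}Y_{s,t}$. The right side of (1) depends only on $P_{s,n}$ and the running totals of $P_{s,j}$, $jP_{s,j}$ and $P_{s,j}P_{s,j}^T$. It can be updated in $O(mp^2)$ operations per iteration without storing the chains.

## 4 Examples

Take $p=1$ and $W=400$, and require both error probabilities to be at most $0.05$. Theorem 2 then forces $\Lambda(W')\ge19\,\Lambda(W)$. The table gives the resulting necessary allowances, rounded down.

| $m$ | 2 | 3 | 4 | 5 | 7 |
|---|---|---|---|---|---|
| Lower bound on $W'$ | no $W'$ suffices | $10^{40}$ | $10^5$ | $7100$ | $1690$ |

With two chains, every rule meeting the lateness requirement is early with probability above $0.9$ for some process. Four chains are the first to allow a bounded overshoot, although a few more reduce it greatly.

The VAR experiment of Agarwal and Vats (2020) has $p=2$ and $m=5$. These dimensions lie exactly at the threshold, where $R$ is of order $W/W'$. Their sensor network experiment has $p=8$ and $m=5$, for which no rule has a nontrivial uniform guarantee on the multivariate ESS. These statements concern the worst case at those dimensions, not those particular samplers.

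## 5 Discussion

Global centering gives uniform protection against early termination when the truncation point equals the run length and there are at least $p+3$ chains. With fewer chains, no method of output analysis gives this protection at a bounded overshoot.

The dependence on $p$ comes from the determinant. If the goal is that every coordinate has univariate ESS at least $W$, four chains suffice in any dimension. One runs until the univariate rule has fired for every coordinate. Such a run can be early only if the rule for the slowest coordinate is early.

The upper bounds use stationary starts and Gaussian output, and we have not optimized their constants. Some distributional assumption is unavoidable, since a mode of mass much smaller than $1/m$ can carry most of the variance and be missed by every chain. We leave open the exact constant in Theorem 4(d) and the extension of the upper bounds to non-Gaussian classes.

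## A Theoretical results

### A.1 Preliminaries

Inequalities between symmetric matrices are in the positive semidefinite order, and $\|\cdot\|$ is the Frobenius norm. Positive constants $c,C$ may change between lines. They depend only on $m$ and $p$, and in A.6 also on $\kappa$. We write $A\asymp B$ for $cB\le A\le CB$.

We use three standard inequalities. The first two concern centered Gaussian processes on countable sets (Adler and Taylor, 2007, Chapter 2), and the third is in Krengel (1985, Section 1.6).

- *Sudakov–Fernique.* If $\mathbb E(\xi_i-\xi_j)^2\le\mathbb E(\zeta_i-\zeta_j)^2$ for all $i,j$, then $\mathbb E\sup\xi_i\le\mathbb E\sup\zeta_i$.
- *Borell–TIS.* If $\xi$ is almost surely bounded and $\operatorname{Var}\xi_i\le\sigma^2$ for all $i$, then $\Pr(\sup\xi_i>\mathbb E\sup\xi_i+u\sigma)\le e^{-u^2/2}$ for $u>0$.
- *Maximal ergodic inequality.* For a stationary sequence and $q>1$, the $L^q$ norm of $\sup_n n^{-1}\sum_{t\le n}|\xi_t|$ is at most $q/(q-1)$ times that of $\xi_1$.

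Let $v_\lambda(n)$ be the variance of the mean of $n$ terms of a unit-variance AR(1) process with coefficient $\lambda$. Then $V(n)=\int v_\lambda(n)\,\nu(d\lambda)$. Let $A_n$ be the mean of the first $n$ terms of one chain.

**Lemma 1.** *Under Assumption 1, $V(n)$ decreases to zero and $nV(n)$ is nondecreasing. Further,*

$$
v_\lambda(n)\asymp\min\left\{1,\frac1{n(1-\lambda)}\right\},\tag{2}
$$

*and for $n<N$,*

$$
\operatorname{Var}(A_n-A_N)\le2\{V(n)-V(N)\}.\tag{3}
$$

*Proof.* By linearity in $\nu$, it suffices to treat $v=v_\lambda$. For $\lambda=0$, $v(n)=1/n$. For $\lambda=e^{-h}$, summing the covariances gives

$$
(\cosh h-1)\,v(n)=\frac{\sinh h-h}n+h^2\int_0^1(1-u)e^{-hnu}du=\frac1n\left(\sinh h-h\int_0^1e^{-hnu}du\right).
$$

As functions of real $n>0$, $v(n)$ is therefore convex and decreases to zero, while $nv(n)$ is concave and nondecreasing. The concavity of $nv(n)$ implies that $v$ is concave as a function of $1/n$.

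Put $y=n(1-\lambda)$. From $v(n)=n^{-1}\sum_{|k|<n}(1-|k|/n)\lambda^{|k|}$ we get $v(n)\le\min(1,2/y)$. Keeping only the terms $0\le k\le n/2$ gives $v(n)\ge(1-e^{-y/2})/(2y)$. This proves (2).

Put $\theta=n/N$, $\Delta=v(n)-v(N)$ and $\Delta'=v(N-n)-v(N)$. Stationarity gives

$$
2nN\operatorname{Cov}(A_n,A_N)=n^2v(n)+N^2v(N)-(N-n)^2v(N-n),
$$

and hence

$$
\operatorname{Var}(A_n-A_N)=(1-\theta)\Delta+\frac{(1-\theta)^2}\theta\Delta'.
$$

If $\theta\le1/2$, convexity in $n$ gives $\Delta'\le\theta\Delta/(1-\theta)$. If $\theta\ge1/2$, concavity in $1/n$ gives $\Delta'\le\theta^2\Delta/(1-\theta)^2$. In both cases (3) follows. ∎

For an $(m-1)\times p$ matrix $A$, write $\operatorname{vol}(A)=|A^TA|^{1/2}$. By the Cauchy–Binet formula, this is the Euclidean norm of the vector of $p\times p$ minors of $A$. Therefore

$$
|\operatorname{vol}(A)-\operatorname{vol}(B)|\le C\|A-B\|(\|A\|+\|B\|)^{p-1}.\tag{4}
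$$

**Lemma 2.** *Let $m\ge p+1$, and let $G$ be an $(m-1)\times p$ standard Gaussian matrix. For all $y>0$,*

$$
\Pr\{\operatorname{vol}(G)\le y(1+\|G\|)^p\}\le Cy^d.
$$

*Proof.* By Gram–Schmidt, $\operatorname{vol}(G)$ is a product of independent chi variables with $d,d+1,\dots,m-1$ degrees of freedom. The first satisfies $\Pr(\chi_d\le y)\le Cy^d$, and the others have finite moments of order $-d$. Hence $\Pr(\operatorname{vol}(G)\le y)\le Cy^d$.

On the shell $i-1\le\|G\|<i$, the density of $G$ is at most $Ce^{-(i-1)^2/4}$ times that of $\sqrt2G$. The required probability is thus at most $C\sum_{i\ge1}e^{-(i-1)^2/4}y^d(1+i)^{pd}\le Cy^d$. ∎

### A.2 Proof of Theorem 1

By Cauchy–Schwarz, $|u^T\hat\Upsilon_G(k)u|\le u^T\hat\Upsilon_G(0)u$ for all $u\in\mathbb R^p$. The Bartlett weights sum to $b_n$, so $\hat\Sigma_G\le b_n\hat\Upsilon_G(0)$. When $\hat\Sigma_G$ is nonsingular, either ESS estimate is therefore at least

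$$
\frac{mn}{b_n}\left(\frac{|\hat\Upsilon(0)|}{|\hat\Upsilon_G(0)|}\right)^{1/p}.
$$

Choose $\eta\in(0,1)$ with $m/(1-\eta)<W$. Let $Y_t=\sqrt\eta\,\epsilon_t+\sqrt{1-\eta}\,Z_t$. Here $\epsilon_t$ is standard Gaussian white noise, and $Z_t$ is independent of it with independent unit-variance AR(1) coordinates of coefficient $\lambda$.

At $\lambda=1$, $\hat\Sigma_G$ is almost surely nonsingular for large $n$, and the determinant ratio has an almost surely positive limit. Given $\delta>0$, we can thus fix $n$ at which the estimate exceeds $W^*$ with probability above $1-\delta$.

As $\lambda\uparrow1$, the law of the first $n$ observations converges in total variation, and $\mathrm{ESS}(n)\to m/(1-\eta+\eta/n)<W$. For some $\lambda<1$, the rule is therefore early with probability above $1-\delta$. ∎

### A.3 Proof of Theorem 2

We average over the processes of Section 1.1 with the scale-invariant weight $dQ/Q$, in the spirit of the Hunt–Stein argument. Under this weight, the ESS at termination has an approximate density that is a fixed function times a nonincreasing one, whatever the rule.

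We may assume $\alpha+\beta<1$. Put $a=(W/m)^p-1$ and $b=(W'/m)^p-1$, and fix $0<x_0<x_1<a\le b<x_2$. Let $k$ be a large integer. All $o(1)$ terms refer to $k\to\infty$.

*Step 1: the processes.* Let $Z_1,\dots,Z_{k^3}$ be independent centered unit-variance Gaussian AR(1) processes with coefficients $\lambda_1=0$ and $\lambda_2,\dots,\lambda_{k^3}\in[0,1)$. For real $Q\in[1,k^3]$, put

$$
Z^Q=\sum_j\min\{1,(Q-j+1)_+\}^{1/2}Z_j .
$$

This process has variance $Q$. Let $v^Q(n)$ be the variance of its mean over $n$ steps.

Choose the coefficients and integers $0=N_0<N_1<\cdots$ recursively. Given $\lambda_1,\dots,\lambda_j$, pick $n_j$ with $v^j(n_j)\le1/2$, and pick $N_j>\max\{N_{j-1},n_j,\varphi(n_j)\}$. Require all later coefficients to be so close to one that, for every $Q\in(j,k^3]$:

1. $v^Q(N_j)\ge Q-j-1/2$.
2. The law of $m$ copies of $(Z^Q_t)_{t\le N_j}$ is within $k^{-3}$ in total variation of that of $m$ copies of $(Z_t^j+\sqrt{Q-j}\,\xi)_{t\le N_j}$. Here $\xi$ is an independent standard normal variable.

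This is possible because the covariance matrices converge uniformly in $Q$ as the later coefficients tend to one, and they are bounded below by the identity.

Let $U_t\in\mathbb R^{p-1}$ be independent of these processes, with independent centered unit-variance Gaussian AR(1) coordinates of coefficient $\lambda_*$. It is absent if $p=1$. For $\gamma=(\gamma_0,\gamma_1)\in\mathbb R\times\mathbb R^{p-1}$, set

$$
Y_t=\big(U_t,\ \gamma_0+\gamma_1^TU_t+Z_t^Q\big).
$$

This process lies in $\mathcal G$, with $|\Upsilon(0)|=Q$ and $|V(n)|=v_{\lambda_*}(n)^{p-1}v^Q(n)$. For $\lambda_*$ close enough to one,

$$
|V(n_j)|\le Q-j+\tfrac12,\qquad|V(N_j)|\ge Q-j-1\qquad(j<Q).\tag{5}
$$

Note that $n\ge n(W)$ exactly when $|V(n)|\le Q/(1+a)$. The same holds for $W'$ and $b$.

Let $\Pr_Q$ be the law of the $m$ chains when their common $\gamma$ is drawn from $N(0,MI_p)$. Since $n(W)$ and $n(W')$ do not depend on $\gamma$, both assumed error bounds hold under $\Pr_Q$. Write $J=j$ for the event $N_{j-1}<T\le N_j$.

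*Step 2: the likelihood.* Fix $j<Q$ and consider the data up to time $N_j$. We make three approximations, each with error at most $k^{-3}$ in total variation.

The first is the replacement in requirement 2. The second replaces $U_{s,t}$ by $U_{s,1}$ in the last coordinate only. For any fixed $M$, its error tends to zero as $\lambda_*\uparrow1$. Indeed, given $U$ and $\gamma$, it shifts a Gaussian vector with covariance at least the identity, and the shift tends to zero in probability.

The last coordinate of chain $s$ is now $Z^j_s$ plus a constant. Let $\hat c_s$ be the generalized least squares estimate of that constant, computed with the covariance of $Z^j$. Its error variance $u_j$ lies in $(0,1/2]$, since it is at most $v^j(N_j)$. The residuals are independent of $(U,\hat c)$, and their law does not depend on $Q$.

Put $j'=j-u_j$ and $r=Q-j'$. Let $\mathbf X$ be the $m\times p$ matrix with rows $(1,U_{s,1}^T)$. Then

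$$
\hat c\mid U\sim N\big(0,\ M\mathbf X\mathbf X^T+rI_m\big).
$$

The third approximation replaces $rI_m$ by $r\Pi$, where $\Pi$ projects onto the orthogonal complement of the columns of $\mathbf X$. This complement has dimension $d$ almost surely. By dominated convergence, the error tends to zero as $M\to\infty$, uniformly in $r\le k^3$. The law of $\mathbf X$ does not involve $\lambda_*$, so we choose $M$ first and $\lambda_*$ last.

In the resulting model, the data depend on $Q$ only through a $N(0,rI_d)$ vector that is independent of the rest. Integrating out the rest, and any randomization, gives a function $\psi_j:\mathbb R^d\to[0,1]$, free of $Q$, such that $J=j$ has probability

$$
\int\psi_j(z)(2\pi r)^{-d/2}e^{-\|z\|^2/(2r)}dz .
$$

For $d=0$ this is a constant. Put $x=x(j,Q)=j'/(Q-j')$. We obtain

$$
\left|\Pr\nolimits_Q(J=j)-x^{d/2}f_j(x)\right|\le3k^{-3},\qquad f_j(x)=(2\pi j')^{-d/2}\int\psi_j(z)e^{-x\|z\|^2/(2j')}dz.\tag{6}
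$$

Each $f_j$ is nonnegative and nonincreasing.

*Step 3: averaging over $Q$.* For fixed $0<y<y'$, define

$$
I(y,y')=\frac1{\log k}\sum_{j=k}^{k^2}\int\mathbf 1\{y\le x(j,Q)\le y'\}\Pr\nolimits_Q(J=j)\,\frac{dQ}Q .
$$

For large $k$, every contributing $Q=j'(1+1/x)$ satisfies $j<Q\le k^2(1+1/y)\le k^3$. Since $|dQ|/Q=dx/\{x(1+x)\}$, (6) gives

$$
I(y,y')=\int_y^{y'}\omega(x)f(x)\,dx+o(1),\qquad\omega(x)=\frac{x^{d/2-1}}{1+x},\tag{7}
$$

where $f=(\log k)^{-1}\sum_{j=k}^{k^2}f_j$ is nonincreasing.

Suppose $k\le j<Q$ and $x(j,Q)\le x_1$. By (5), for large $k$,

$$
|V(N_j)|\ge\frac Q{1+x_1}-\frac32>\frac Q{1+a}.
$$

So $J=j$ implies that the rule is early. For each $Q$, these events are disjoint and have total probability at most $\alpha$. Integrating over $k\le Q\le k^2(1+1/x_0)$ gives

$$
I(x_0,x_1)\le\alpha+o(1).\tag{8}
$$

Next let $2k(1+1/a)\le Q\le k^2$. The event $n(W)\le T\le\varphi(n(W'))$ has probability at least $1-\alpha-\beta$. Put $j^*=\lceil Qb/(1+b)+1/2\rceil$, which is less than $Q$ for large $k$. By (5), $n(W')\le n_{j^*}$, so on this event $J\le j^*$. Also $N_J\ge n(W)$, so (5) gives $J\ge Qa/(1+a)-1$.

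For large $k$, these two bounds imply $k\le J\le k^2$ and $x_1\le x(J,Q)\le x_2$. Integrating over $Q$ gives

$$
I(x_1,x_2)\ge1-\alpha-\beta-o(1).\tag{9}
$$

*Step 4: conclusion.* Because $f$ is nonincreasing, its $\omega$-weighted average over $[x_1,x_2]$ is at most that over $[x_0,x_1]$. Using (7)–(9) and letting $k\to\infty$,

$$
(1-\alpha-\beta)\int_{x_0}^{x_1}\omega\le\alpha\int_{x_1}^{x_2}\omega .
$$

Let $x_0\downarrow0$, $x_1\uparrow a$ and $x_2\downarrow b$. If $d=0$, the left integral diverges, contradicting $\alpha+\beta<1$. If $d\ge1$, we get $(1-\alpha-\beta)\Lambda(W)\le\alpha\{\Lambda(W')-\Lambda(W)\}$, which is the claim. ∎

### A.4 Proof of Theorem 3(a)

Both the true and the estimated ESS are affine invariant. In A.4–A.6 we therefore take $\mu=0$ and $\Upsilon(0)=I_p$.

Apply across the chains an orthogonal matrix whose last row is constant. The first $m-1$ resulting sequences, which we call *contrasts*, are independent copies of $Y$. Let $D_n$ be the $(m-1)\times p$ matrix of their means at time $n$. Then $D_n^TD_n=\sum_s(\bar Y_s-\bar{\bar Y})(\bar Y_s-\bar{\bar Y})^T$.

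Put $\hat V_n=\hat\Sigma_G/n$. From (1),

$$
m\hat V_n\ge\tfrac12D_n^TD_n,\qquad m\hat V_n\ge\frac1{n^3}\sum_{j\le n}j^2D_j^TD_j,\qquad\mathbb E\hat V_n\le8V(n).\tag{10}
$$

The first inequality uses $xx^T+yy^T\ge(x+y)(x+y)^T/2$. The second holds because centering the vectors $S_{1,j},\dots,S_{m,j}$ at their average decreases their sum of outer products. For the third, $j^2V(j)\le n^2V(n)$ shows that each outer product in (1) has mean at most $4n^2V(n)$.

At any fixed $n$,

$$
\frac{\widehat{\mathrm{ESS}}_G}{\mathrm{ESS}(n)}=\frac{|\hat\Upsilon_G(0)|^{1/p}}{|V(n)^{-1}\hat V_n|^{1/p}}.
$$

The denominator is at most $\operatorname{tr}\{V(n)^{-1}\hat V_n\}/p$, which has mean at most 8.

For the numerator, let $G_t$ be the standard Gaussian matrix of contrasts at time $t$. Then $\hat\Upsilon_G(0)\ge(mn)^{-1}\sum_tG_t^TG_t$. Since $|\cdot|^{1/p}$ is monotone and concave on positive semidefinite matrices,

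$$
m|\hat\Upsilon_G(0)|^{1/p}\ge\frac1n\sum_{t\le n}\operatorname{vol}(G_t)^{2/p}.
$$

If this average is below $y$, at least half of its terms are below $2y$. That has probability at most $2\Pr\{\operatorname{vol}(G_1)^{2/p}<2y\}$, which tends to zero with $y$ by Lemma 2.

Hence there is $L(m,p,\beta)$ with $\Pr\{\widehat{\mathrm{ESS}}_G<\mathrm{ESS}(n)/L\}\le\beta$ for every $n$ and every process in $\mathcal G$. Take $n=n(W')$. ∎

### A.5 Proof of Theorem 3(b)

Let

$$
H^2=\sup_n\frac1{mn}\sum_{s=1}^m\sum_{t\le n}\|Y_{s,t}\|^2.
$$

By the maximal ergodic inequality, each moment of $H$ is bounded uniformly over $\mathcal G$. Also $|\hat\Upsilon_G(0)|^{1/p}\le H^2$ at every $n$. Termination at time $n$ therefore implies

$$
|m\hat V_n|\le(m^2H^2/W^*)^p.\tag{11}
$$

We group the iterations by the value of $|V(n)|$. The next lemma shows that each group costs no more than a single check.

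**Lemma 3.** *Let $u>0$, $0<\varepsilon\le1$, and $\mathcal N=\{n:u\le|V(n)|\le u(1+\varepsilon^2)\}$. Then*

$$
\Pr\left\{\operatorname{vol}(D_n)\le\varepsilon\sqrt u\,H^p\text{ for some }n\in\mathcal N\right\}\le C\varepsilon^d.
$$

*Proof.* The set $\mathcal N$ is finite, and we may assume that it is nonempty. Let $N=\max\mathcal N$, $D_n'=D_nV(N)^{-1/2}$ and $G=D_N'$. The matrix $G$ is standard Gaussian.

For $n\in\mathcal N$, the eigenvalues of $V(N)^{-1}V(n)$ are at least one, and their product is at most $1+\varepsilon^2$. Thus

$$
\tau(n)=\operatorname{tr}\{V(N)^{-1}V(n)\}-p\in[0,\varepsilon^2].
$$

By (3), each entry of $D_n'-D_{n'}'$ has variance at most $2|\tau(n)-\tau(n')|$. Sudakov–Fernique comparison with Brownian motion, followed by Borell–TIS, bounds each moment of

$$
Z=\varepsilon^{-1}\max_{n\in\mathcal N}\|D_n'-G\|
$$

by a constant.

We now remove the dependence of $H$ and $Z$ on $G$. The function $\Psi=H+Z$ is a seminorm of the Gaussian data $Y$. Write $Y=\mathbb E[Y\mid G]+Y^\circ$, where $Y^\circ$ is independent of $G$. Then $q(G)=\Psi(\mathbb E[Y\mid G])$ is a seminorm of $G$, and Jensen's inequality gives $\mathbb Eq(G)\le C$.

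For any matrix $e$ of unit norm, conditioning on $\langle G,e\rangle$ and applying Jensen's inequality again gives $\sqrt{2/\pi}\,q(e)\le\mathbb Eq(G)$. Hence $q(G)\le C\|G\|$. It follows that $\Psi^\circ=\Psi(Y^\circ)$ is independent of $G$, has bounded moments, and satisfies $H+Z\le\Psi^\circ+C\|G\|$.

On the event in the lemma, $\operatorname{vol}(D_n')\le\varepsilon H^p$ for some $n\in\mathcal N$. By (4),

$$
\operatorname{vol}(G)\le\varepsilon H^p+C\varepsilon Z(2\|G\|+Z)^{p-1}\le C\varepsilon(1+\Psi^\circ)^p(1+\|G\|)^p.
$$

Conditioning on $\Psi^\circ$ and applying Lemma 2 bounds the probability by $C\varepsilon^d\,\mathbb E(1+\Psi^\circ)^{pd}\le C\varepsilon^d$. ∎

Put $r=(m/W)^p$ and $\varepsilon_0=(2mW/W^*)^{p/2}$. We may assume $\varepsilon_0\le1$, since otherwise the bound is trivial. By (10) and (11), early termination implies

$$
\operatorname{vol}(D_n)\le\varepsilon_0\sqrt r\,H^p\quad\text{for some }n\text{ with }|V(n)|>r.
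$$

For $i\ge0$, put $\varepsilon_i=2^{-i/2}\varepsilon_0$. Cover $[2^ir,2^{i+1}r]$ by at most $2\varepsilon_i^{-2}$ intervals $[u,u(1+\varepsilon_i^2)]$ with $u\ge2^ir$. For each of them, $\varepsilon_i\sqrt u\ge\varepsilon_0\sqrt r$, so Lemma 3 applies. The probability of early termination is at most

$$
C\sum_{i\ge0}\varepsilon_i^{d-2}\le C\varepsilon_0^{d-2},
$$

where the series converges because $d\ge3$. ∎

### A.6 Proof of Theorem 3(c)

Here $d=2$ and the preceding series diverges. We instead compare the running means with a martingale across dyadic scales. Such comparisons are familiar in ergodic theory (Jones et al., 1998). Put $\ell=\log W$. All $o(1)$ terms are uniform over $\mathcal G$.

*Step 1: the martingale.* For $l\ge0$, let $I_l=\{\lambda:2^{-l-1}<1-\lambda\le2^{-l}\}$ and $\Omega_l=\nu(I_l)$. Realize each contrast as a sum of independent stationary Gaussian components, the $l$th having measure $\nu$ restricted to $I_l$.

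Let the rows of $M_k$ be the sums of the time-one values of the components with $l\ge k$. These rows are independent with covariance $K_k=\sum_{l\ge k}\Omega_l$, and $K_0=I_p$. As $k$ decreases, $M_k$ has independent centered increments. Put

$$
E_k=\sum_{l\ge0}2^{-|k-l|}\Omega_l,\qquad B_k=\sum_{i\ge k}E_i\asymp\sum_{l\ge0}\min(1,2^{l-k})\,\Omega_l .
$$

Then $K_k\le B_k\le3I_p$. By (2), $V(j)\asymp B_k$ for $2^{k-1}\le j\le2^{k+1}$.

For such $j$, each row of $D_j-M_k$ has covariance at most $8E_k$. To see this, take $\lambda\in I_l$. If $l\ge k$, the mean of $j$ terms of the AR(1) process differs from its first term by at most $2j(1-\lambda)\le4\cdot2^{k-l}$ in mean square. If $l<k$, then $v_\lambda(j)\le2/\{j(1-\lambda)\}\le8\cdot2^{l-k}$.

Let $\bar D_k$ be the average of $D_j$ over $2^{k-1}<j\le2^k$. It has three properties.

1. Each row of $\bar D_k-M_k$ has covariance at most $8E_k$, by convexity.
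2. Each row of $\bar D_k$ has covariance at least $V(\lceil2^{k-1}\rceil)/4\ge cB_k$. This holds because all $\Upsilon(h)$ are positive semidefinite, all observations have nonnegative weights, and the first $\lceil2^{k-1}\rceil$ weights are at least $2^{-k}$.
3. For $2^k\le n<2^{k+1}$, convexity and the second inequality in (10) give $m\hat V_n\ge\bar D_k^T\bar D_k/64$.

Let $k_1$ be the largest $k$ with $2^k<n(W)$, so that $|B_{k_1}|\ge cW^{-p}$. With probability $1-o(1)$ we have $H\le\ell$. In that case, (11) and property 3 show that early termination implies

$$
\operatorname{vol}(\bar D_k)\le\rho:=(64m^2\ell^2/W^*)^{p/2}\quad\text{for some }k\le k_1.\tag{12}
$$

*Step 2: passing to the martingale.* For $k\le k_1$, put $\varepsilon_k=\rho|B_k|^{-1/2}$ and $e_k^2=\operatorname{tr}(B_k^{-1}E_k)$. Since $\kappa>1$, we have $W^{-C}\le\varepsilon_k\le W^{-c}$ for large $W$.

Apply $1-y\le-\log y$ to the eigenvalues of $B_k^{-1}B_{k+1}$, and use $E_k=B_k-B_{k+1}$. This gives

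$$
\sum_{k\le k_1}e_k^2\le p+\log\frac{|B_0|}{|B_{k_1}|}\le C\ell.\tag{13}
$$

Call $k\le k_1$ *rough* if $e_k>\ell\varepsilon_k$, and *smooth* otherwise. This classification is deterministic. By property 2 and Lemma 2, the probability that (12) holds at a rough index is at most

$$
C\sum_{k\text{ rough}}\varepsilon_k^2\le C\ell^{-2}\sum_{k\le k_1}e_k^2=o(1).
$$

For smooth $k$, put $y_k=\ell^4\varepsilon_k^2/e_k^2\ge\ell^2$. Property 1 and the Gaussian tail bound give

$$
\Pr\left\{\|(\bar D_k-M_k)B_k^{-1/2}\|>\ell^2\varepsilon_k\right\}\le Ce^{-cy_k}\le Cy_k^{-1}e^{-c\ell^2/2}\le Ce_k^2W^Ce^{-c\ell^2/2}.
$$

By (13), these probabilities sum to $o(1)$.

Next, split $\{0,\dots,k_1\}$ into $O(\ell)$ runs of consecutive indices on which $|B_k|$ varies by at most a factor of two. On a run starting at $k_0$, we have $B_{k_0}/2\le B_k\le B_{k_0}$. Doob's inequality and $K_{k_0}\le B_{k_0}$ then bound the mean of $\max_k\|M_kB_k^{-1/2}\|^2$ over that run by $C$. Consequently, with probability $1-O(1/\ell)$,

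$$
\max_{k\le k_1}\|M_kB_k^{-1/2}\|\le\ell.
$$

Apply (4) to $\bar D_kB_k^{-1/2}$ and $M_kB_k^{-1/2}$. Outside an event of probability $o(1)$, (12) implies

$$
\operatorname{vol}(M_k)\le\rho':=C\ell^{p+1}\rho\quad\text{for some smooth }k.\tag{14}
$$

If there is no smooth index, we are done. Otherwise let $k_2$ be the largest one. At a smooth index, $E_k\le e_k^2B_k=o(1)B_k$. Properties 1 and 2 then give $K_k\ge cB_k$, and so $|K_{k_2}|\ge cW^{-p}$.

*Step 3: the hitting probability.* We claim that $\log\operatorname{vol}(M_k)$ is a submartingale as $k$ decreases from $k_2$ to $0$. This is a discrete form of a known property of Wishart processes (Bru, 1991). Integrability follows from the product of chi variables in the proof of Lemma 2.

Each increment of $M_k$ is a sum of independent terms $\xi y^T$, with $\xi\sim N(0,I_{m-1})$ and deterministic $y\in\mathbb R^p$. After an orthogonal change of columns, such a term affects only the last column. The volume is the volume of the first $p-1$ columns times the length of the last column's projection onto their orthogonal complement. That complement has dimension two. Since $\log\|z\|$ is subharmonic on $\mathbb R^2$, the claim follows.

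Stop the submartingale when $\operatorname{vol}(M_k)\le\rho'$ first holds, or at $k=0$ if it never does. Let $q$ be the probability that it holds at some index. As $M_0$ is standard Gaussian, optional stopping gives

$$
-\frac p2\ell-C\le\mathbb E\log\operatorname{vol}(M_{k_2})\le q\log\rho'+\mathbb E|\log\operatorname{vol}(M_0)|\le q\log\rho'+C.
$$

Finally, $\log(1/\rho')=(p/2)\log W^*-O(\log\ell)$. Hence $q\le1/\kappa+o(1)$, and (14) completes the proof. ∎

### A.7 Proof of Theorem 4

The lower bounds follow from Theorem 2 with $\varphi(n)=n$. The case $d=0$ is immediate, and the others use the following values.

- For $d=1$, $\Lambda(W)=2\arccos\{(m/W)^{p/2}\}\le\pi$.
- For $d=2$, $\Lambda(W)=p\log(W/m)$.
- For $d\ge3$ and $W\ge2m$, $\Lambda(W)\asymp W^{p(d-2)/2}$.

The coin toss gives the upper bounds in (a) and (b). For (d), use $T_G(W'/L)$ with Theorem 3(a) and (b).

For (c), take $W^*=W^\kappa/\log W$. By Theorem 3(a), the worst-case probability $\beta_W$ that $T_G(W^*)$ is late tends to zero. Use this rule with probability $(1-\beta)/(1-\beta_W)$, and otherwise never stop. The resulting rule is late with probability at most $\beta$. By Theorem 3(c), it is early with probability at most $(1-\beta)/\kappa+o(1)$. ∎
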